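# Secure Aggregation against Adaptive Malicious Adversaries with Linear Client Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation lets a federated learning server obtain the sum of the clients' models and nothing else. Its cost falls sharply when clients exchange secrets along a sparse graph, but a server that knows the graph can expose any client by corrupting its few neighbors. In this paper, we show that sparsity need not have this price. The idea is to hide the graph from the server that routes every message, and to combine short pairwise masks through a linear-time code. For models of $m$ symbols and security parameter $\lambda$, a client uploads $m$ symbols and performs $O(m)$ symbol operations, plus $\mathrm{poly}(\lambda)$ communication and work. The protocol has seven rounds and erases nothing. It is private against a malicious server that adaptively corrupts $\gamma n$ and drops $\delta n$ of the $n$ clients, whenever $\gamma+2\delta<1$. If the server computes its replies as prescribed, four rounds and $\gamma+\delta<1$ suffice. We assume LWE, DDH and a random oracle, and a public-key infrastructure in the malicious case. The proof technique also establishes the conjecture of Benhamouda et al. that anonymous encryption stays anonymous when keys are opened adaptively.

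## 1 Introduction

Federated learning (McMahan et al., 2017) trains a model by averaging updates that clients compute on their own data. Because one update can reveal that data, Bonawitz et al. (2017) introduced *secure aggregation* (SA), in which every pair of clients shares a mask that cancels in the sum. Each client then has $n-1$ partners. Choi, Sohn, Han and Moon (2020) replaced the complete graph by a sparse *assignment graph* in their protocol CCESA, and Bell et al. (2020) independently reached logarithmic degree.

However, the guarantees for sparse graphs require corruptions and dropouts to be chosen independently of the graph. A server that first looks at the graph can corrupt the neighbors of one client and read its model. Taking those neighbors offline destroys the sum. Letting clients choose their neighbors privately does not help by itself, since the server carries their messages. This leaves the question behind CCESA open: can a sparse protocol withstand the attacks that the complete graph withstands?

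**Contributions.** We give *hidden-graph secure aggregation* (HGSA), with the following properties.

- **Security.** It is private against adaptive, malicious corruption of the server and clients, with no erasures. It is reliable under adaptive dropouts (Theorems 2–4). The thresholds are those of SA.
- **Communication.** The number of rounds is constant. Beyond its masked model, a client sends and receives $\mathrm{poly}(\lambda)$ bits, for a polynomial that depends on neither $m$ nor $n$.
- **Computation.** All masks of a client together take $O(m)$ pseudorandom symbols and $O(m)$ additions. The usual factor equal to the degree disappears.

We know of no earlier adaptively and maliciously secure protocol with client communication sublinear in $n$. Table 1 gives a comparison.

The main difficulty is that corruptions open the very ciphertexts that hide the graph, and standard security does not in general survive selective opening (Bellare et al., 2012). We therefore hide only one edge at a time, and combine these single-edge guarantees through a martingale. The same approach proves a conjecture of Benhamouda et al. (2020) on anonymous encryption (Theorem 5).

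**Related work.** FastSecAgg (Kadhe et al., 2020) points out that sparse protocols are only statically secure. It handles adaptive honest-but-curious corruptions with $\Omega(n)$ client communication. Committee-based protocols such as Flamingo (Ma et al., 2023) and OPA (Karthikeyan and Polychroniadou, 2024) assume static corruptions. OPA avoids pairwise masks by using key-homomorphic generators, which lengthen the upload.

Chandran et al. (2015) used hidden graphs for adaptive security, assuming that the adversary cannot see who talks to whom. Benhamouda et al. (2020) hide committees by anonymous encryption, relying on erasures and on their conjecture. Huang et al. (2022) construct particular schemes that are anonymous under corruptions.

Our components come from earlier work. We deliver messages by private information retrieval (Kushilevitz and Ostrovsky, 1997) and oblivious message retrieval (Liu and Tromer, 2022). We program the oracle after a corruption as in Nielsen (2002). Zhao and Sun (2022) combine short keys through precoding matrices on the complete graph, and Ishai et al. (2008) use linear-time codes to obtain constant overhead. The treatment of a malicious server follows the consistency round of SA and the standard use of succinct arguments to enforce honest behavior.

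| | Client communication | Client computation | Server computation | Corruptions / dropouts |
|---|---|---|---|---|
| SA | $O(m+n)$ | $O(mn+n^2)$ | $O(mn^2)$ | adaptive / worst-case |
| CCESA | $O(m+\sqrt{n\log n})$ | $O(m\sqrt{n\log n}+n\log n)$ | $O((m+n)n\log n)$ | none / random |
| Bell et al. | $O(m+\log n)$ | $O(m\log n+\log^2 n)$ | $O(mn\log n+n\log^2n)$ | static / static |
| FastSecAgg | $O(m+n)$ | $O(m\log n)$ | $O(m\log n)$ | adaptive / random |
| HGSA | $m+\mathrm{poly}(\lambda)$ | $O(m)+\mathrm{poly}(\lambda)$ | $O(mn)+n^2\mathrm{poly}(\lambda)$ | adaptive / adaptive |

*Table 1: Costs as reported by the authors. The earlier rows count a key as one symbol, and SA is classified as in Kadhe et al. (2020). Remark 2 states the limits of our guarantees.*

## 2 Background

**Federated learning.** Client $i\in V_0=[n]$ holds a quantized model $\theta_i\in\mathbb A^m$, where $\mathbb A=\mathbb Z_{2^R}$ and $R\le\lambda$. Clients communicate only with the server. Both $n$ and $m$ are bounded by arbitrary polynomials in $\lambda$. *Efficient* means nonuniform polynomial time, and $\mathrm{negl}$ denotes a negligible function of $\lambda$.

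**Cryptographic primitives.** Besides Shamir sharing over $\mathbb F_{2^\lambda}$ and a programmable random oracle $\mathcal O$, we use three tools.

First, *leveled homomorphic encryption* (FHE) is semantically secure and perfectly correct, with deterministic evaluation. For circuits of depth $\mathrm{poly}(\lambda)$, its keys, its ciphertexts per bit and its work per gate are $\mathrm{poly}(\lambda)$. It exists under LWE (Gentry et al., 2013).

Second, we use perfectly correct public-key encryption $(\mathsf{Enc},\mathsf{Dec})$ with two properties. In both, an efficient adversary receives independent keys $pk_0,pk_1$ and decryption oracles for them.

- *Anonymity.* For messages $x_0,x_1$ of its choice, it cannot distinguish $\mathsf{Enc}(pk_0,x_0)$ from $\mathsf{Enc}(pk_1,x_1)$, provided it does not ask to decrypt the challenge.
- *Robustness.* It cannot find a ciphertext that decrypts to a value other than $\bot$ under both keys.

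Such a scheme exists under DDH (Abdalla et al., 2010).

Third, against a malicious server we use signatures, collision-resistant hashing and *succinct arguments of knowledge* for NP (Micali, 2000; Ben-Sasson et al., 2016). For statements of length $\mathrm{poly}(\lambda)$, these have $\mathrm{poly}(\lambda)$ size and verification time, and a quasilinear prover. Except with negligible probability, a witness for any accepted proof can be computed efficiently from the prover's queries to a separate random oracle.

**Secure aggregation.** SA and CCESA have four steps, and $V_{r+1}\subseteq V_r$ is the set of clients that survive Step $r$. Clients advertise keys, distribute secret shares, and upload models hidden by a self-mask and pairwise masks. The server then recovers the self-masks of $V_3$ and the pairwise masks of $V_2\setminus V_3$. This gives it $\sum_{i\in V_3}\theta_i$.

## 3 Suggested algorithm

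Fix constants $\gamma,\delta>0$ with $\gamma+\delta<1$. Set
$$\epsilon=\frac{1-\gamma-\delta}{4},\quad d=\lambda,\quad t=\lceil(\gamma+2\epsilon)d\rceil,\quad k=\lfloor\epsilon^2d\rfloor,\quad \Lambda=6d+\lceil d/\epsilon\rceil,$$
and assume $n\ge1/\epsilon$. We view a model as a $k\times\ell$ matrix, where $\ell=\lceil m/k\rceil$.

Masks are combined by public integer matrices $\Gamma_1,\dots,\Gamma_d$ of size $k\times w$, where $w$ is a constant. Appendix C constructs them with two properties.

- **(C1)** For every nonzero $x\in\mathbb F_2^k$, at most $\epsilon d/2$ indices $a$ satisfy $x^\top\Gamma_a=0\pmod 2$.
- **(C2)** For $p_1,\dots,p_d\in\mathbb A^w$, the sum $\sum_a\Gamma_ap_a$ takes $O(d)$ additions.

Client $i$ owns $3d$ *slots* $e=(i,L,a)$, with $L\in\{\mathsf M,\mathsf B,\mathsf S\}$ and $a\in[d]$. We write $a(e)=a$, and we identify $[d]$ with distinct nonzero field elements. The $d$ slots with the same $(i,L)$ form a *bundle*. Type $\mathsf M$ gives the *mask slots*, and the other types give the *share slots*. Each slot has an independent uniform *target* $J_e\in[n]$ and *seed* $s_e\in\{0,1\}^\lambda$. The slots are the edges of the assignment graph, with loops and parallel edges allowed.

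The *pad* $P_e=\mathcal O(e,s_e)$ lies in $\mathbb A^{w\times\ell}$ for a mask slot and in $\mathbb F_{2^\lambda}$ for a share slot. A key *accepts* a ciphertext in slot $e$ if it decrypts it to a pair $(e,s)$. A *dummy* is an encryption of zero under a fresh key.

**Algorithm 1: Hidden-graph secure aggregation**

**Step 0. Advertise keys.**

- *Client $i$* generates two encryption key pairs, its *mask key* and *share key*, and an FHE key pair. It sends the three public keys. It also sends FHE encryptions of the two decryption keys and of each of its targets.
- *The server* fixes $V_1$. For each slot $e$ of each $i\in V_1$, it homomorphically looks up the public mask key or share key of $J_e$, according to the type of $e$, and returns it. The result is $\bot$ if $J_e\notin V_1$.

**Step 1. Share keys.**

- *Client $i$* sends, for each of its slots, an encryption $ct_e$ of $(e,s_e)$ under the retrieved key. It sends a dummy if it retrieved no valid key.
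- It draws uniform $b_i,\kappa_i\in\mathbb F_{2^\lambda}$, and uniform polynomials $f_{i,\mathsf B},f_{i,\mathsf S}$ of degree less than $t$ with these respective constant terms. For each share slot $e=(i,L,a)$ it sends $v_e=f_{i,L}(a)+P_e$.
- Let $\sigma_i$ consist of its secret mask key and the targets and seeds of its mask slots. It sends $E_i=\sigma_i\oplus U_i'$, where $U_i'=\mathcal O((i,\mathsf S),\kappa_i)$.
- *The server* fixes $V_2$. For each $j\in V_2$ it homomorphically computes the *mask inbox* $I_j$. This is the list of pairs $(e,s)$ that the mask key of $j$ accepts among the mask slots owned by $V_2$. It also computes, for each mask slot of $j$, whether the target lies in $V_2$. It returns the encrypted results.

**Step 2. Masked input collection.**

- *Client $i$* sends $\tilde\theta_i=\theta_i+U_i+\mu_i$, where $U_i=\mathcal O((i,\mathsf B),b_i)\in\mathbb A^{k\times\ell}$ and
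$$\mu_i=\sum_{e=(i,\mathsf M,a):\,J_e\in V_2}\Gamma_aP_e-\sum_{(e,s)\in I_i}\Gamma_{a(e)}\,\mathcal O(e,s).\tag{1}$$
- *The server* fixes $V_3$. For each $j\in V_3$ it homomorphically computes and returns the *share inbox*. This lists the pairs that the share key of $j$ accepts among the $\mathsf B$-slots owned by $V_3$ and the $\mathsf S$-slots owned by $V_2\setminus V_3$.

**Step 3. Unmasking.**

- *Client $i\in V_4$* sends $b_i$ and its decrypted share inbox.
- *The server* removes the pads from the corresponding $v_e$. It interpolates $b_i$ for $i\in V_3\setminus V_4$ and $\kappa_i$ for $i\in V_2\setminus V_3$. For the latter clients it recovers $\sigma_i$, then $I_i$, then $\mu_i$. It outputs
$$\sum_{i\in V_3}(\tilde\theta_i-U_i)+\sum_{i\in V_2\setminus V_3}\mu_i.\tag{2}$$

Every inbox is padded to $\Lambda$ entries. If more entries are accepted, the reply encrypts an overflow flag and the client stops.

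**Certified HGSA.** For a malicious server, we assume that every client holds an honestly generated signing key and the hash of the list of all verification keys. All signatures include a session identifier. Each Step $r\in\{0,1,2\}$ is extended as follows.

1. A client signs $r$ together with its message, omitting $\tilde\theta_i$. The *record* $\rho_r$ consists of $V_{r+1}$ and the signed messages of its members.
2. The server announces the hash of $\rho_r$. Each client signs $(\text{agree},r,\text{hash})$, for at most one hash per step.
3. With its reply to $j$, the server proves knowledge of a key list with the right hash and of records $\rho_0,\dots,\rho_r$ satisfying the following conditions:
   - the sets are nested and have size at least $(1-\delta)n$;
   - all signatures are valid, and at least $(1-\delta)n$ clients agreed to the hash of each record;
   - $j\in V_{r+1}$, and the reply is the prescribed one.

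A client stops if the proof fails. It sends seven messages in all.

## 4 Theoretical analysis

### 4.1 Performance metrics

Every adversary is efficient, queries $\mathcal O$ and sees all messages. At any time, including after the protocol ends, it may corrupt a client and obtain its model and all its coins. It corrupts at most $\gamma n$ clients. We distinguish three levels.

- A *malicious* adversary controls the server and the corrupted clients completely.
- A *consistent* adversary first sees all messages of Step $r\le2$. It then chooses $V_{r+1}\subseteq V_r$ among the clients that sent a message or are corrupted, and supplies arbitrary messages for the corrupted members. Replies are computed as prescribed. It chooses $V_4\subseteq V_3$ before the messages of Step 3 are sent. All these sets have size at least $(1-\delta)n$, and a client left out of one is *dropped*.
- A *passive* adversary is a consistent one under which corrupted clients send their prescribed messages and no client is both corrupted and dropped.

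In particular, any of them may receive a masked model and then declare its sender dropped.

**Definition 1.** A protocol is *reliable* if, for every passive adversary, the server outputs $\sum_{i\in V_3}\theta_i$ except with negligible probability.

**Definition 2.** A protocol is *private* against an adversary if an efficient simulator can produce an indistinguishable view for all inputs, using only the following information. It learns $\theta_c$ when $c$ is corrupted. At most once, it names a set $H$ of at least $(1-\gamma-\delta)n$ uncorrupted clients and learns $\sum_{i\in H}\theta_i$.

### 4.2 Results for a general assignment graph

Choi et al. showed that full-length masks hide all partial sums when the surviving graph is connected. Short masks need more.

**Definition 3.** A *labeling* of $W\subseteq[n]$ is a family $(x_u)_{u\in W}$ of vectors in $\mathbb F_2^k$ such that $(x_u-x_{J_e})^\top\Gamma_a=0\pmod2$ for every slot $e=(u,\mathsf M,a)$ with $u,J_e\in W$. Two clients are *equivalent in $W$* if every labeling gives them the same vector. The set $W$ is *rigid* if all its clients are equivalent.

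Labelings form a vector space, so the equivalence classes can be computed efficiently.

**Theorem 1.** *Give independent uniform pads to the mask slots with both ends in a nonempty set $W$, and let $z_u$ be their total contribution to $\mu_u$. Then $(z_u)_{u\in W}$ is uniform subject to $\sum_uz_u=0$ if and only if $W$ is rigid.*

The proof is in Appendix A.1. For $k=w=1$ and $\Gamma_a=1$, rigidity is connectivity.

### 4.3 Results for the hidden random assignment graph

In a sparse graph some large sets are not rigid, because they contain an isolated client. Every large set is, however, mostly rigid (Appendix A.2).

**Lemma 1.** *Except with probability $e^{-\Omega(nd)}$ over the targets, every $W$ with $|W|\ge3\epsilon n$ has an equivalence class of size greater than $3|W|/4$.*

#### 4.3.1 For a server that follows the protocol

**Theorem 2.** *If $\gamma+\delta<1$, HGSA is private against every consistent adversary.*

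The full proof is in Appendix A.3. It first reduces privacy to a few events, the main one being that the uncorrupted survivors are not rigid. By Lemma 1, this requires some client to have almost no target in the large class of the others. That is a statement about a single bundle. We show that the adversary hits the targets of a bundle no more often than blind guessing would.

**Theorem 3.** *If $\gamma+\delta<1$, HGSA and certified HGSA are reliable.*

#### 4.3.2 For a malicious server

**Theorem 4.** *If $\gamma+2\delta<1$, certified HGSA is private against every malicious adversary.*

Theorems 3 and 4 are proved in Appendices A.4 and A.5.

**Remark 1 (Resources).** Both versions have the costs in Table 1, as derived in Appendix B. The constant multiplying $m$ depends only on $\gamma$ and $\delta$. Thus, once $m$ exceeds a fixed polynomial in $\lambda$, a client uploads $1+o(1)$ times as much as in federated averaging and works in time linear in its model.

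**Remark 2 (Limits).** The result is asymptotic, and we report no implementation. The server evaluates $n^2\mathrm{poly}(\lambda)$ gates homomorphically. As in SA, a malicious client can spoil the sum. Unlike SA, we also need corrupted clients to stay online for reliability, since corrupting a client reveals who holds its shares. Privacy has no such restriction.

### 4.4 Results for anonymous encryption

Benhamouda et al. (2020) study the following game, in which $d,T\le n$ are arbitrary. An adversary receives $n$ public keys and chooses $d$ messages. The $a$-th message is encrypted under key $J_a$, where $J_1,\dots,J_d$ are uniformly random distinct indices. Given the ciphertexts, the adversary names $T$ distinct indices one at a time, receiving each secret key before it names the next. Let $X$ be the number of indices $J_a$ that it names.

They conjectured that ordinary anonymity keeps $X$ from substantially exceeding $dT/n$, and proved this for adversaries that open all keys at once.

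**Theorem 5.** *Suppose that encryptions of a chosen message under two given independent public keys are indistinguishable. Then, for every efficient adversary, $X$ is within negligible statistical distance of the size of the intersection of a uniform $d$-subset of $[n]$ with a fixed $T$-subset.*

The proof is in Appendix A.6. Every tail bound for blind guessing therefore holds against adaptive openings. For example,
$$\Pr[X\ge(T/n+\alpha)d]\le e^{-2\alpha^2d}+\mathrm{negl}\qquad\text{for }\alpha>0.$$

## 5 Conclusion

A sparse assignment graph withstands adaptive malicious attacks once it is hidden from the server, and coding the masks makes their total cost independent of the degree. It remains open whether the server's $n^2$ term, the homomorphic encryption or the random oracle can be removed while keeping the other guarantees.

## A Proofs

### A.1 Proof of Theorem 1

The $\ell$ columns are independent, so consider one. Let $Z$ be the free $\mathbb A$-module of families in $(\mathbb A^k)^W$ with sum zero. Slot $e=(u,\mathsf M,a)$ with pad $p$ contributes $\Gamma_ap$ to $u$ and $-\Gamma_ap$ to $J_e$. Hence $z$ is uniform on a submodule $Y\subseteq Z$.

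Modulo 2, a family $x$ annihilates $Y$ exactly when $(x_u-x_{J_e})^\top\Gamma_a=0$ for all these slots, that is, when $x$ is a labeling. It annihilates $Z$ exactly when it is constant. So $W$ is rigid if and only if $Y+2Z=Z$. Iterating this equality gives $Y+2^RZ=Z$, so it is equivalent to $Y=Z$. ∎

### A.2 Proof of Lemma 1

Suppose that all classes of $W$ have size at most $3|W|/4$. Then at least $|W|^2/4$ ordered pairs are inequivalent. A uniform labeling separates each such pair with probability at least $1/2$. Some labeling therefore separates at least $|W|^2/8\ge9\epsilon^2n^2/8$ ordered pairs.

Now fix $W$ and any family $x$ that separates this many pairs, before drawing the targets. Let $N_{u,a}$ be the number of $v\in W$ with $(x_u-x_v)^\top\Gamma_a\ne0$. By (C1) and $\epsilon<1/4$, each separated pair is counted for at least $7d/8$ values of $a$. The probability that $x$ is a labeling is thus
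$$\prod_{u\in W,\,a\in[d]}\Big(1-\frac{N_{u,a}}n\Big)\le\exp\Big(-\frac{63}{64}\epsilon^2nd\Big).$$
There are at most $2^{(k+1)n}\le\exp(0.7(\epsilon^2d+1)n)$ pairs $(W,x)$. A union bound finishes the proof. ∎

### A.3 Proof of Theorem 2

**Open and closed objects.** Call the moment just after $V_4$ is chosen the *release*. Bundles and slots start *closed* and become *open* as follows.

- All bundles of $i$ open when $i$ is corrupted.
- Bundle $(i,\mathsf M)$ opens when $i$ is left out of $V_1$, $V_2$ or $V_3$.
- At the release, $(i,\mathsf B)$ opens for $i\in V_3$, and $(i,\mathsf S)$ opens for $i\in V_2\setminus V_3$.
- A slot opens when its bundle opens or its target is corrupted. A mask slot also opens when its target is left out of $V_1$, $V_2$ or $V_3$.

The pad $P_e$ opens with $e$. The pair $(U_i,f_{i,\mathsf B})$ opens with $(i,\mathsf B)$, and $(U_i',f_{i,\mathsf S})$ opens with $(i,\mathsf S)$. The oracle inputs that define $P_e,U_i,U_i'$ are the *special points*, and they open with their values.

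Once $V_2$ is fixed, an uncorrupted $j\in V_2$ is called *flooded* if its mask key accepts more than $d/\epsilon$ of the submitted ciphertexts in mask slots that are open at that time. From the release on, $H$ denotes the current set of uncorrupted clients in $V_3$. Then $|H|\ge4\epsilon n$, and the closed mask slots are exactly those with both ends in $H$.

**The simulator.** Let $\omega$ denote all client coins except the nonconstant coefficients of the polynomials. The simulator samples $\omega$ honestly, and produces the keys, the FHE ciphertexts and the $ct_e$ honestly. It reads the retrieved keys directly from the accepted messages of Step 0, so it never decrypts an FHE ciphertext. It chooses all $v_e$ and $E_i$ uniformly at the start. It answers oracle queries by lazy sampling, except at open special points, whose values it sets below.

In Step 2, a client that is not flooded never overflows. For a flooded client $j$, the simulator decides overflow by adding the number of closed mask slots with target $j$ to the number of accepted open ones. Every uncorrupted client of $V_2$ that does not overflow sends a uniform $\tilde\theta_i$. In Step 3 all relevant slots are open, and share inboxes are computed by decryption.

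Values are assigned as they open. If a condition below has no solution, arbitrary values are used.

1. **Shares.** If a share slot opens while its bundle is closed, $P_e$ is uniform. When a share bundle opens, its polynomial $f$ is uniform subject to its constant term and to $f(a(e))=v_e-P_e$ on the slots already open. The other pads of the bundle are set to $v_e-f(a(e))$. When $(i,\mathsf S)$ opens, $U_i'=E_i\oplus\sigma_i$.
2. **Masks behind a self-mask.** Mask pads that open before the release are uniform. If $c$ is corrupted while $U_c$ is closed, then $U_c=\tilde\theta_c-\theta_c-\mu_c$ if $c$ has sent $\tilde\theta_c$. Otherwise $U_c$ is uniform.
3. **Release.** The simulator asks for $\sum_{i\in H}\theta_i$. Let $\mu_i^\circ$ be the part of (1) that comes from open slots. It chooses $(U_i)_{i\in H}$ uniformly subject to
$$\sum_{i\in H}U_i=\sum_{i\in H}(\tilde\theta_i-\mu_i^\circ)-\sum_{i\in H}\theta_i.$$
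4. **Later corruptions.** If $c\in H$ is corrupted, the closed mask pads at $c$ are chosen uniformly subject to $\tilde\theta_c=\theta_c+U_c+\mu_c$.

On a corruption, the simulator hands over the client's model, its part of $\omega$ and its polynomials. We call this the *ideal experiment*.

In either experiment, define four bad events.

- **(B0)** Some client is the target of more than $6d$ slots. Or some ciphertext determined by $\omega$, either a dummy or $ct_e$ under its target's honest key, is accepted by a different honest client key.
- **(B1)** The adversary queries a closed special point.
- **(B2)** A closed share bundle has at least $t$ open slots.
- **(B3)** $H$ is not rigid at the release or after some later corruption.

**Lemma 2.** *The pair consisting of $\omega$ and the adversary's view has the same distribution in the real and ideal experiments until a bad event occurs.*

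*Proof.* Fix $\omega$, the adversary's coins, and the oracle outside the special points. In the real experiment, the remaining variables are the $P_e,U_i,U_i'$ and the polynomial coefficients. They are independent and uniform.

Let the *data* consist of all $v_e$ and $E_i$, the masked models sent by uncorrupted clients, and the opened variables. Without (B0), the ciphertext of a closed mask slot is accepted by its target and by no other uncorrupted client. A client that is not flooded then has at most $\Lambda$ entries, so the simulator decides overflow correctly. Without (B1), the view is therefore the same function of the data in both experiments.

Each datum is an affine function of the variables, selected on the basis of earlier data. Given the data so far, the real variables are thus uniform on the solutions of the resulting equations. We check that the simulator samples the correct conditional distributions.

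The equations for each share bundle, those for each $U_i'$, and those for the masks involve disjoint variables. The $v_e$ and $E_i$ are uniform and independent of the polynomials. Any $t-1$ evaluations of a polynomial at nonzero points are uniform given its constant term. Without (B2), this gives rule 1.

Before the release, the equation for the masked model of an uncorrupted client contains its closed $U_i$, which occurs nowhere else. The equation of a client corrupted since it was sent contains only open variables. So the masked models are uniform and the closed pads are unconstrained. When $c$ is corrupted, its equation determines $U_c$. This gives rule 2, which also applies after the release to clients outside $V_3$.

At the release, $U_i=\tilde\theta_i-\theta_i-\mu_i^\circ-z_i$ for $i\in H$, where $z_i$ is the contribution of the closed pads. Without (B3), Theorem 1 gives rule 3.

Afterwards, the closed pads are uniform subject to producing given values $z_i$, $i\in H$, with sum zero. Suppose $c\in H$ is corrupted, and fix any pads at $c$ that produce $z_c$. The residual values required on $H\setminus\{c\}$ sum to zero. Without (B3), this set is rigid, so Theorem 1 shows that the number of completions is the same for every such choice. This gives rule 4. ∎

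It remains to bound the bad events in the ideal experiment. Consider a closed slot $e$. The simulator uses $s_e$ only in $ct_e$. It uses $J_e$ only in $ct_e$, in the FHE encryption of $J_e$, and in *tests* of the form "is $J_e=c$?". It makes such a test when $c$ is corrupted. For a mask slot, it also makes one when $c$ is flooded or is left out of $V_1$, $V_2$ or $V_3$.

Let $\mathsf{Exp}_e$ be the ideal experiment in which $ct_e$ is a dummy and the FHE encryption of $J_e$ encrypts a fixed value instead. The tests still use $J_e$.

**Lemma 3.** *Run the ideal experiment or $\mathsf{Exp}_e$ until $e$ is about to open or the run ends. Output the adversary's view and actions, the flooded set if already determined, all targets, and $s_e$. The two outputs are indistinguishable.*

*Proof.* Let $i$ own $e$. Sample $j=J_e$ first, and let $sk$ be the secret key of $j$ that belongs to the type of $e$. Until the run stops, $i$ and $j$ are uncorrupted. Their FHE secret keys are unused and their coins are not revealed. If $e$ is a mask slot, then $\sigma_i$ and $\sigma_j$ are also unused. Hence $sk$ occurs only in its FHE encryption and in decryptions of ciphertexts in open slots. We make four changes.

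1. Replace the FHE encryption of $sk$ by an encryption of zeros. This is undetectable by the security of the FHE key of $j$.
2. Replace $ct_e$ by a dummy. Nothing changes if $j\notin V_1$. Otherwise apply anonymity, with the key of $j$ and the dummy key as the two challenge keys, and use the decryption oracle on open slots. A copy of the challenge in another slot is treated as not accepted. For the real ciphertext this is correct because the slot label differs. For the dummy it is correct except with negligible probability, by robustness.
3. Undo the first change.
4. Replace the FHE encryption of $J_e$, using the security of the FHE key of $i$.

Each reduction knows all targets and seeds, and may be given the inputs. The case $i=j$ is included. ∎

Fix a bundle and an integer $0\le T\le n$. A *probing rule* is an efficient algorithm that watches the adversary and the flooded set in the ideal experiment, and knows all targets outside the bundle. It names distinct clients $c_1,c_2,\dots$, each as *marked* or *unmarked*, subject to three conditions.

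- At most $T$ named clients are marked, and at most $n-T$ are unmarked.
- A client is named before the simulator tests it against a closed slot of the bundle.
- The rule may stop the experiment at any time, and does so before the bundle opens.

**Lemma 4.** *For every probing rule and every $h$,*
$$\Pr[\text{at least $h$ slots of the bundle have a marked target}]\le\Pr[\mathrm{Bin}(d,T/n)\ge h]+\mathrm{negl}.$$

*Proof.* Let $r_s$ be $T$ minus the number of marks among the first $s$ names, so that $0\le r_s\le n-s$. For the $a$-th slot, with target $J_a$, put
$$Z_a^{s}=\begin{cases}1&\text{if $J_a$ is a marked client among }c_1,\dots,c_s,\\0&\text{if $J_a$ is an unmarked client among }c_1,\dots,c_s,\\ r_s/(n-s)&\text{otherwise.}\end{cases}$$
These values stay fixed after the last name.

Let $F(y_1,\dots,y_d)$ be the probability that independent bits with means $y_1,\dots,y_d$ have sum at least $h$. This function is multilinear and efficiently computable. Initially $F(Z)=\Pr[\mathrm{Bin}(d,T/n)\ge h]$. At the end, $F(Z)\ge0$, and $F(Z)=1$ on the event in the lemma.

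Update one coordinate at a time, in lexicographic order of $(s,a)$. There are at most $nd$ updates, so it suffices to show that each changes $\mathbb E F$ negligibly. By multilinearity, update $(s,a)$ changes $F$ by
$$Y=D\,(Z_a^s-Z_a^{s-1}),$$
where $D\in[0,1]$ depends only on the other coordinates.

Let $e$ be the $a$-th slot. We have $Y=0$ unless $c_s$ is named and $J_a\notin\{c_1,\dots,c_{s-1}\}$. In that case $e$ is still closed when $c_s$ is named. So $Y\in[-1,1]$ is efficiently computable from the output in Lemma 3, and its expectation changes negligibly when we pass to $\mathsf{Exp}_e$.

In $\mathsf{Exp}_e$, fix all randomness except $J_a$, and consider the reference run in which every test on $J_a$ answers no. The actual run agrees with it up to and including the naming of $J_a$. If the reference run has fewer than $s$ names, or if $J_a$ is among its first $s-1$, then $Y=0$. For the other $n-s+1$ values of $J_a$, the first $s$ names, their marks and $D$ are those of the reference run.

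Sum over these values. The terms $Z_a^{s-1}$ total $r_{s-1}$. The terms $Z_a^s$ total
$$\mathbf 1[c_s\text{ is marked}]+r_s=r_{s-1}.$$
Since $J_a$ is uniform, $\mathbb EY=0$ in $\mathsf{Exp}_e$. ∎

We now bound the bad events.

**Event (B0).** The number of slots with a given target is binomial with mean $3d$. It exceeds $6d$ with probability at most $e^{-d}$. An honest ciphertext accepted by a second key would contradict robustness.

**Event (B1).** The simulator does not use $b_i$ or $\kappa_i$ before their bundles open, and $\mathsf{Exp}_e$ does not use $s_e$ before $e$ opens. A query guesses such a value with probability $2^{-\lambda}$. Lemma 3 and a union bound show that (B1) is negligible.

**Event (B2).** Fix a share bundle, and mark each client when it is corrupted. Lemma 4 with $T=\lfloor\gamma n\rfloor$ and Hoeffding's inequality bound the probability of $t$ open slots by $e^{-8\epsilon^2d}+\mathrm{negl}$. There are $2n$ such bundles.

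**Event (B3).** We first show that at most $\epsilon n$ clients are flooded, except with negligible probability. There are $nd$ mask slots, so otherwise some ciphertext is accepted by two uncorrupted clients of $V_2$. Guess these clients and the slot. As in Lemma 3, replace the FHE encryptions of their two secret mask keys by encryptions of zeros. The run up to the choice of $V_2$ then uses neither secret key, so the ciphertext contradicts robustness.

Fix a client $i$ and a moment, namely the release or the $\tau$-th corruption after it. If $i\in H$ at that moment, let $K_i$ be the largest equivalence class of $H\setminus\{i\}$. It can be computed without the targets of $i$. Since $|H|\ge4\epsilon n\ge4$, Lemma 1 gives, except with negligible probability,
$$|K_i|>\tfrac34(|H|-1)\ge|H|/2\ge2\epsilon n.$$

Apply the following rule to the bundle $(i,\mathsf M)$. Mark each client when it is first corrupted, flooded, or left out of $V_1$, $V_2$ or $V_3$. At the fixed moment, mark all remaining clients outside $K_i$ and stop. Stop early if the bundle is about to open or if one of the two size bounds above fails.

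The marked clients in $K_i$ are all flooded. Hence $T=\lfloor(1-\epsilon)n\rfloor$ marks suffice. By Lemma 4, at least $(1-\epsilon/2)d$ slots have a marked target with probability at most $e^{-\epsilon^2d/2}+\mathrm{negl}$. Take a union bound over $i$ and $\tau$. Except with negligible probability, at every such moment each $i\in H$ has more than $\epsilon d/2$ mask slots with a target in $K_i$.

Let $x$ be a labeling of $H$. Its restriction to $H\setminus\{i\}$ is a labeling, so $x$ is constant on $K_i$. The sets $K_i$ intersect pairwise, so this constant is the same vector $x^*$ for all $i$. Then $(x_i-x^*)^\top\Gamma_a=0$ for more than $\epsilon d/2$ indices $a$, and (C1) gives $x_i=x^*$. Thus $H$ is rigid.

All four bad events are negligible, and Lemma 2 proves the theorem. ∎

### A.4 Proof of Theorem 3

Fix a share bundle in the ideal experiment. Name each client as unmarked when it is corrupted, and as marked when it is dropped, including at the choice of $V_4$. A passive adversary never does both to one client.

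Apply Lemma 4 with $T=\lfloor\delta n\rfloor$. Except with probability $e^{-2\epsilon^2d}+\mathrm{negl}$, a bundle that stays closed until $V_4$ is chosen has fewer than $(\delta+\epsilon)d$ slots with a dropped target. It then has more than $(\gamma+3\epsilon)d$ slots, and hence at least $t$, with a target in $V_4$. By Lemma 2 and the bounds on the bad events, the same holds in the real experiment.

The server interpolates only secrets of dropped clients. These clients are uncorrupted, so their share bundles stay closed until the release. Without (B0), all inboxes are correct and none overflows. The server therefore obtains every secret it needs.

Each mask slot with both ends in $V_2$ occurs in (1) once with each sign. So $\sum_{i\in V_2}\mu_i=0$, and (2) equals $\sum_{i\in V_3}\theta_i$.

In certified HGSA, count a dropout during an agreement round as a dropout in the next step. At least $(1-\delta)n$ clients remain to sign, and the same proof applies. ∎

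### A.5 Proof of Theorem 4

Given a malicious adversary $\mathcal A$, we construct a consistent adversary $\mathcal A'$ against HGSA. It generates all signing keys and simulates the oracle of the argument system. It runs $\mathcal A$, signs on behalf of uncorrupted clients, and forwards corruptions, adding the signing coins to each answer. Whenever an uncorrupted client accepts a proof, $\mathcal A'$ extracts a witness.

Except with negligible probability, every extraction succeeds, no hash collision appears, and no witness contains a forged signature of a client that is still uncorrupted. In particular, all witnesses contain the true key list.

Two sets of at least $(1-\delta)n$ signers have at least $(1-2\delta)n>\gamma n$ clients in common. One of these is uncorrupted, and it agreed to only one hash in each step. So all witnesses that contain a record for Step $r$ contain the same $\rho_r$.

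At the first accepted proof for Step $r$, the adversary $\mathcal A'$ chooses $V_{r+1}$ and the messages of corrupted clients according to $\rho_r$. It supplies arbitrary masked models for them, since no reply depends on these. This move is legal for three reasons:

- the accepting client has accepted proofs for all earlier steps, so their sets are already fixed;
- the sets are nested and large enough;
- the entries of uncorrupted clients are messages that they really sent.

After Step 2, $\mathcal A'$ chooses $V_4=V_3$.

After each move, $\mathcal A'$ receives the next messages of the uncorrupted clients. It passes the message of $j$ to $\mathcal A$ only when $j$ accepts a proof. At that point the reply given to $j$ is the prescribed one, so the message is exactly what $j$ would send in certified HGSA.

Thus $\mathcal A'$ reproduces the view of $\mathcal A$ up to negligible error, with the same corruptions. Apply Theorem 2 to $\mathcal A'$. ∎

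### A.6 Proof of Theorem 5

Let $c_1,\dots,c_T$ be the named indices, and let $X_s$ count the targets among the first $s$. Write $\approx$ for equality up to a negligible term. Fix $s<T$ and a feasible value $x$ of $X_s$, and put $u=d-x$. Define
$$\begin{aligned}
A_a&=\{X_s=x,\ c_{s+1}=J_a\},\\
B_a&=\{X_s=X_{s+1}=x,\ J_a\notin\{c_1,\dots,c_s\}\}.
\end{aligned}$$
Both events can be decided without handing over the secret key of $J_a$, by stopping when $J_a$ is named. Their probabilities therefore change negligibly if the $a$-th message is encrypted under a fresh key.

In that modified game, fix all randomness except $J_a$. The named indices are now fixed, and $J_a$ is uniform on the $n-d+1$ indices that are not other targets. Suppose that exactly $x$ other targets lie among $c_1,\dots,c_s$ and that $c_{s+1}$ is not another target. Then $A_a$ holds for one value of $J_a$, and $B_a$ holds for
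$$(n-d+1)-(s-x)-1=n-s-u$$
values. In every other case neither event holds. Hence, in the original game,
$$\Pr[B_a]\approx(n-s-u)\Pr[A_a].$$

Let $p=\Pr[X_s=x]$ and $q=\Pr[X_s=x,\,X_{s+1}=x+1]$. Summing over $a$ gives $u(p-q)\approx(n-s-u)q$, that is,
$$q\approx\frac{d-x}{n-s}\,p.$$
This is the recursion for sampling without replacement. Its transition matrices are stochastic, so the errors add up over the polynomially many pairs $(s,x)$. Since $X_0=0$, the theorem follows. ∎

## B Required resources of HGSA

### B.1 Communication cost

The masked model has $k\ell<m+k$ symbols. Everything else that a client sends or receives consists of $O(\lambda)$ objects of $\mathrm{poly}(\lambda)$ bits, because $\log n\le\lambda$ for large $\lambda$. Its total communication is $mR+\mathrm{poly}(\lambda)$ bits.

### B.2 Computational cost

A client expands $U_i$ and at most $d+\Lambda=O(d)$ mask pads of $w\ell$ symbols each. To evaluate (1), it first adds the signed pads that have the same index $a$, and then applies (C2) to each column. This takes $O(d\ell)=O(m+\lambda)$ oracle symbols and additions. Its remaining work is $\mathrm{poly}(\lambda)$.

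A lookup is a multiplexer over $n$ entries. An inbox circuit performs at most $nd$ decryptions in parallel and moves the accepted entries to the front with a sorting network. Both have depth $\mathrm{poly}(\lambda)$ and size $n\,\mathrm{poly}(\lambda)$. The statements proved in certified HGSA involve neither the masked models nor $\mathcal O$, and each proof takes time $n\,\mathrm{poly}(\lambda)$. Unmasking costs $O(m)+n\,\mathrm{poly}(\lambda)$ per client. The server's total is $O(mn)+n^2\mathrm{poly}(\lambda)$.

## C Designing the matrices $\Gamma_a$

Spielman (1996) gives a constant $\beta>0$ and linear codes $\mathbb F_2^k\to\mathbb F_2^{O(k)}$ of relative distance at least $\beta$, encoded by circuits of $O(k)$ XOR gates. Form $d$ blocks, each consisting of $w$ independent uniform positions of the codeword. Choose the constant $w$ so that $(1-\beta)^{w\epsilon/2}\le1/8$.

For a fixed nonzero message, more than $\epsilon d/2$ blocks vanish with probability at most $2^d(1-\beta)^{w\epsilon d/2}\le4^{-d}$. There are at most $2^d$ messages. So all but a $2^{-d}$ fraction of the choices work for every message, and we fix one as a public parameter.

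Replace each XOR gate by an integer addition. The circuit now computes an integer matrix of size $wd\times k$, and we let $\Gamma_a^\top$ be its $a$-th block of rows. Reduction modulo 2 gives (C1). Reversing the circuit, with additions and fan-outs exchanged, computes the transposed matrix $(\Gamma_1\,|\cdots|\,\Gamma_d)$ with $O(k+wd)=O(d)$ additions. This gives (C2).
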